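# The Price of Model-free Weighting in Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a matrix of max norm at most $\beta$ from entries observed with noise level $\sigma$ and with arbitrary unknown probabilities. Wang, Wong, Mao and Chan (2021) gave a model-free weighting method whose error bound is governed by the smallest probability. We construct a model-free estimator that, at every probability matrix simultaneously, matches the best estimator that knows the probabilities, up to one logarithm and the factor $1\vee\beta^2/\sigma^2$. We also prove that a positive power of $\beta/\sigma$ is unavoidable. A polynomial-time variant improves the bound of Wang et al. and is consistent whenever consistent estimation is possible. Finally, we determine the worst-case dependence of the error on $\beta$, which they left open.

## 1 Introduction

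In matrix completion, a large structured matrix must be estimated from noisy values of some of its entries. In rating data and surveys, the chance of observing an entry varies by orders of magnitude, and the analyst rarely knows it. One nevertheless wants accuracy over the whole matrix.

Earlier work on this problem follows two routes. The first restricts the observation probabilities. They may be of comparable size (Klopp, 2014; Cai and Zhou, 2016), of product form (Negahban and Wainwright, 2012), monotone (Xi et al., 2024), or generated by a low-rank model (Mao et al., 2021; Chen et al., 2026).

The second route works with the observed pattern directly. Heiman et al. (2014) and Foucart et al. (2021) give bounds through spectral properties of the pattern. Chatterjee (2020) characterizes the dense patterns that allow stable low-rank recovery. Cheng and Ge (2018) and Kelner et al. (2024) reweight the observations of an incoherent low-rank matrix when all probabilities exceed a floor.

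Closest to us are Wang, Wong, Mao and Chan (2021), cited below as WWMC. They treat the max-norm ball under arbitrary positive probabilities, and we know of no later improvement in that setting. Their bound has the right worst-case dependence on the smallest probability, but one rarely observed entry makes it vacuous. We ask for optimality at each probability matrix separately, and make three contributions.

First, we show that when $\sigma$ is at least of order $\beta$, knowing the probabilities is worth at most a logarithmic factor (Theorem 2). The probabilities need no structure and may vanish. The key step is a comparison between the realized pattern and the probabilities that generated it, which loses only a constant (Theorem 1).

Second, we show that this fails when $\sigma\ll\beta$. Every model-free estimator then loses a power of $\beta/\sigma$ on some instance, even if it is told each probability within a factor of three (Theorem 3).

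Third, we obtain explicit bounds that improve the main theorem of WWMC. One is attained in polynomial time and replaces the smallest probability by a trimmed harmonic mean (Theorem 4). The other replaces their factor $\beta^2$ by the optimal $\sigma\beta$ in the leading term (Theorem 5).

## 2 Background

### 2.1 Notation

Matrices are $n_1\times n_2$, and by transposition we take $n_1\ge n_2$. Put $n=n_1+n_2$ and $N=n_1n_2$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\circ$ for the entrywise product and $J$ for the all-ones matrix. Matrix inequalities are entrywise. For $P\ge0$ let
$$\|A\|_P^2=\sum_{i,j}P_{ij}A_{ij}^2,\qquad d^2(A,B)=\|A-B\|_F^2/N,\qquad d^2(A)=d^2(A,0).$$
The max norm is $\|A\|_{\max}=\min\{\|U\|_{2,\infty}\|V\|_{2,\infty}:A=UV^\top\}$, where $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm. We use the sets
$$\mathcal B=\{A:\|A\|_{\max}\le\beta\},\qquad \mathcal M=\{M\ge0:\|M\|_{\max}\le1\},$$
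and the set $\mathcal F$ of rank-one sign matrices, which has fewer than $2^n$ elements. The letters $c,C$ denote positive absolute constants.

### 2.2 Setup

The target is $A_\star\in\mathcal B$, and $Y=A_\star+\epsilon$. We observe a binary mask $T$ and the entries $T\circ Y$. The matrix $\Pi=(\pi_{ij})=\mathbb ET$ is unknown, and $\pi_L$ is its smallest entry. The radius $\beta>0$ and the noise level $\sigma>0$ are given. Formal assumptions appear in Section 5.

### 2.3 Worst-case Versus Pointwise Optimality in $\Pi$

For an estimator $\bar A$ define
$$\operatorname{Risk}(\bar A,\Pi)=\sup_{A_\star\in\mathcal B}\mathbb E\,d^2(\bar A,A_\star).$$
Let $R(\Pi)$ be the infimum of this risk under independent $\mathcal N(0,\sigma^2)$ errors, over all estimators, including randomized ones and those that use $\Pi$. This is our benchmark.

For independent errors of sub-Gaussian norm at most $\tau$, Theorem 2 of WWMC bounds the error of their estimator, with high probability, by
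$$C\left[\frac{\beta^2\min\{\sqrt{\log n},\,\pi_L^{-1/2}\}}{\sqrt{\pi_Ln_2}}+\frac{\beta\tau\kappa\sqrt n}{N}\right].\tag{1}$$
Here the tuning parameter must satisfy $\kappa\ge(2\sum_{i,j}\pi_{ij}^{-1})^{1/2}$. Their lower bound assumes that the average probability is of order $\pi_L$. For other $\Pi$, the bound (1) can be far above $R(\Pi)$.

It is not evident that a model-free estimator can come close to $R(\Pi)$. Already for a population mean with missing outcomes, known probabilities can make an otherwise impossible problem easy (Robins and Ritov, 1997).

## 3 Empirical Risk Balancing

### 3.1 Spectral Balancing and its Limitations

WWMC choose entrywise weights $W$ that make $T\circ W-J$ small in spectral norm. The weighted empirical risk then approximates the full squared error from both sides. We keep their idea of choosing the loss from the mask alone, and change it in two ways. We only require the loss to dominate the full squared error. We also allow weights on arbitrary linear contrasts of the observations.

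### 3.2 Balancing Weights

A *contrast* is a matrix $H$ with $H=T\circ H$. Let $w$ be a finitely supported nonnegative function on contrasts, and put $|w|=\sum_Hw(H)$. Define the loss and its balancing error by
$$L_w(X)=\sum_Hw(H)\,e^{-\sigma^2\|H\|_F^2/2}\cosh\langle H,X\rangle,\qquad S(w)=\max_{\Delta\in\mathcal B}\{d^2(\Delta)-L_w(\Delta)\}.$$
The loss is convex and even, and uses only observed entries. Its expectation at pure noise is at most $|w|$. We choose $\widehat w$, as a function of $T$, so that
$$S(\widehat w)+|\widehat w|\le\tfrac54\inf_w\{S(w)+|w|\}.\tag{2}$$
Designing contrasts by optimizing a risk bound follows Donoho (1994) and Juditsky and Nemirovski (2020), who work with a given observation operator.

We also use an entrywise version. For $0\le P\le J$ and $W\ge0$, let $S_P(W)=\max_{M\in\mathcal M}\langle J-P\circ W,M\rangle/N$, which is nonnegative. Take
$$\widetilde W\in\arg\min_{W\ge0}\{S_T(W)+\sqrt n\,\|W\|_T/N\}.\tag{3}$$

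Both problems have useful duals. Call a random matrix $\Delta\in\mathcal B$ *$(P,s)$-hidden* if
$$\log\mathbb E\exp\langle P\circ H,\Delta\rangle\le s^2\|H\|_P^2/2\quad\text{for every matrix }H.$$
In words, no contrast of $\Delta$ fluctuates more than noise of level $s$ would. Define
$$\Psi(P,s)=\max\{\mathbb E\,d^2(\Delta):\Delta\text{ is }(P,s)\text{-hidden}\},$$
$$\Phi(P)=\max\{\langle J,M\rangle/N:M\in\mathcal M,\ \|M\|_P^2\le n\}.$$
The first maximum exists by weak compactness. It is positive for $s>0$, since $\pm(s\wedge\beta)$ in a single entry is hidden. Rescaling $\Delta$ gives
$$\Psi(P,\lambda s)\le\lambda^2\Psi(P,s)\qquad(\lambda\ge1).\tag{4}$$

**Lemma 1.** *For every mask $T$ and every $0\le P\le J$,*
$$\inf_w\{S(w)+|w|\}=\Psi(T,\sigma),\qquad\min_{W\ge0}\{S_P(W)+\sqrt n\,\|W\|_P/N\}=\Phi(P).$$

In particular, weights satisfying (2) exist.

### 3.3 Computation

The max-norm ball has a semidefinite representation, so (3) can be solved to any prescribed accuracy in polynomial time. It has no tuning parameter. Hazan et al. (2023) use a related linear relaxation of the squared error to decide which entries can be completed. Problem (2) is convex but infinite-dimensional, and we do not claim an efficient algorithm for it.

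## 4 Estimation of $A_\star$

The two estimators are
$$\widehat A\in\arg\min_{A\in\mathcal B}L_{\widehat w}(Y-A),\qquad\widetilde A\in\arg\min_{A\in\mathcal B}\|Y-A\|^2_{T\circ\widetilde W},$$
with ties broken by least Frobenius norm. Neither uses $\Pi$. The second is a weighted least squares estimator, computable in polynomial time, and it does not use $\sigma$.

## 5 Theoretical Properties

The following assumptions are in force throughout. All proofs are in the supplementary material.

**Assumption 1.** The $T_{ij}$ are independent Bernoulli variables with arbitrary means $\pi_{ij}\in[0,1]$.

**Assumption 2.** For every contrast $H$, $\ \mathbb E[\exp\langle H,\epsilon\rangle\mid T]\le\exp(\sigma^2\|H\|_F^2/2)$.

The assumptions of WWMC imply these with $\sigma=C\tau$.

We begin with the balancing guarantee. It compares the values of (2) and (3) with their counterparts at the unknown $\Pi$.

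**Theorem 1.**

*(a) $\mathbb E\,\Psi(T,\sigma)\le20\,\Psi(\Pi,\sigma\vee\beta)$.*

*(b) The bound $\Phi(T)\le9\,\Phi(\Pi)$ holds in expectation, and also with probability at least $1-2e^{-n}$.*

The difficulty in (a) is that the worst hidden matrix depends on $T$. The proof removes this dependence with random row and column signs. We can now state the main result.

**Theorem 2.** *For all dimensions, all $\beta,\sigma>0$ and every $\Pi$,*
$$\operatorname{Risk}(\widehat A,\Pi)\le100\,\Psi(\Pi,\sigma\vee\beta),\qquad R(\Pi)\ge\frac{\Psi(\Pi,\sigma)}{8\{15+\log_2(\beta^2/\Psi(\Pi,\sigma))\}}.\tag{5}$$
*Consequently,*
$$\operatorname{Risk}(\widehat A,\Pi)\le C\Big(1\vee\frac{\beta^2}{\sigma^2}\Big)\,R(\Pi)\,\log\frac{e\beta^2}{R(\Pi)}.\tag{6}$$

For $\sigma\ge c\beta$, the theorem determines the minimax risk at every $\Pi$ up to a logarithm, and one model-free estimator attains it. The logarithm depends only on the risk itself.

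WWMC obtain near-optimality when $\sigma\asymp1$, $\beta$ is polylogarithmic, and the average probability is of order $\pi_L$. The bound (6) removes the last condition entirely.

Next we show that the dependence on $\beta/\sigma$ cannot be removed.

**Theorem 3.** *Let the errors be independent $\mathcal N(0,\sigma^2)$, and suppose that $\rho=(\sigma/\beta)^{1/70}$ is below a sufficiently small absolute constant. There are dimensions $n_1=n_2$ and a matrix $0<\Pi_0\le J/6$ such that the family $\mathcal P=\{\Pi:2\Pi_0\le\Pi\le6\Pi_0\}$ satisfies*
$$\sup_{\Pi\in\mathcal P}R(\Pi)\le C\beta^2\rho^{8/3},\qquad\inf_{\bar A}\sup_{\Pi\in\mathcal P}\operatorname{Risk}(\bar A,\Pi)\ge c\beta^2\rho^2.$$

Thus, for large $\beta/\sigma$, the worst-case price of not knowing $\Pi$ lies between $c(\beta/\sigma)^{1/105}$ and $C(\beta/\sigma)^2$ times a logarithm. We have not determined the exact exponent, nor whether the logarithm is needed.

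We turn to explicit bounds, starting with the polynomial-time estimator.

**Theorem 4.**

*(a) For every $A_\star\in\mathcal B$, the bound*
$$d^2(\widetilde A,A_\star)\le72\,\beta(\beta\vee\sigma)\,\Phi(\Pi)$$
*holds in expectation, and also with probability at least $1-3e^{-n}$. Moreover $\Psi(\Pi,\sigma\vee\beta)\le4\beta(\beta\vee\sigma)\Phi(\Pi)$, and for every $t>0$,*
$$\Phi(\Pi)\le\frac{\#\{(i,j):\pi_{ij}<t\}}{N}+\frac1N\Big(n\sum_{\pi_{ij}\ge t}\pi_{ij}^{-1}\Big)^{1/2}.\tag{7}$$

*(b) For every $\Pi$, $\ R(\Pi)\ge(\sigma\wedge\beta)^2\Phi(\Pi)^2/24$. If $\pi_{ij}$ depends only on $j$, then $R(\Pi)\ge(\sigma\wedge\beta)^2\Phi(\Pi)/24$.*

At $t=\pi_L$, the right side of (7) is at most both $\sqrt{2/(\pi_Ln_2)}$ and $\kappa\sqrt n/N$. Hence the bounds for both of our estimators are at most a constant times (1), even with the minimum in (1) replaced by one.

For fixed $\beta$ and $\sigma$, uniformly consistent estimation is possible if and only if $\Phi(\Pi)\to0$, and $\widetilde A$ is then consistent.

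As an example, take $\beta=\sigma=1$ and $\pi_{ij}=(j/n_2)^\gamma$ with fixed $\gamma>1$. The bound (1) diverges. Put $x=n_2^{-1/(\gamma+1)}$. Using (7) with $t=x^\gamma$, and the feasible matrix $M_{ij}=1\{j\le xn_2\}$, we get $\Phi(\Pi)\asymp x$. So $\widetilde A$ attains the exact minimax order $n_2^{-1/(\gamma+1)}$.

Finally, the upper bound of WWMC scales with $\beta^2$ and their lower bound with $(\sigma\wedge\beta)\beta$. They left this gap open.

**Theorem 5.** *If $m=\pi_Ln_2\ge2$, then*
$$\operatorname{Risk}(\widehat A,\Pi)\le C\Big(\frac{\sigma\beta}{\sqrt m}+\frac{\beta^2\log^2m}{m}\Big).$$
*If also $\pi_L\le1/2$ and $\sigma\le\beta\sqrt m$, then $R(\pi_LJ)\ge c(\sigma\beta/\sqrt m+\beta^2/m)$.*

Under these conditions, the worst-case rate over all $\Pi$ with a given floor is exactly $\sigma\beta/\sqrt m$ once $\sigma\ge\beta\log^2m/\sqrt m$. For smaller $\sigma$ it is determined up to $\log^2m$. Foygel and Srebro (2011) obtained a rate of this shape, with more logarithms, under uniform sampling.

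# Supplementary Material

The standard facts (U1)–(U5) used below are stated in Section E.

## A Proof of Lemma 1

For a symmetric probability measure $\mu$ on $\mathcal B$, put
$$G(\mu,w)=\int\{d^2(\Delta)-L_w(\Delta)\}\,d\mu+|w|.$$
These measures form a weakly compact convex set. The function $G$ is affine in each argument and continuous in $\mu$. Since the integrand is even, $\max_\mu G=S(w)+|w|$.

If $\int\cosh\langle H,\Delta\rangle\,d\mu\le e^{\sigma^2\|H\|_F^2/2}$ for every contrast, then $\inf_wG=\int d^2\,d\mu$. Otherwise $\inf_wG=-\infty$. For symmetric $\mu$, this condition says exactly that $\mu$ is $(T,\sigma)$-hidden. Symmetrizing a hidden law keeps it hidden and preserves $\mathbb E\,d^2$. So (U2) gives the first identity.

For the second identity, fix $M\in\mathcal M$. The infimum of $\sqrt n\|W\|_P-\langle P\circ W,M\rangle$ over $W\ge0$ is zero if $\|M\|_P^2\le n$, by Cauchy–Schwarz. Otherwise it is $-\infty$, as multiples of $M$ show. Apply (U2) again. The minimum over $W$ is attained because the objective is coercive in the entries where $P>0$ and ignores the others. ∎

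## B Proofs of Theorems 1 and 2

**Proof of Theorem 1(a).** Put $s=\sigma\vee\beta$. Given $T$, draw a $(T,\sigma)$-hidden $\Delta$ that attains $\Psi(T,\sigma)$. Let $\Xi$ be uniform on $\mathcal F$ and independent of $(T,\Delta)$. Then $\Xi\circ\Delta\in\mathcal B$ and $\mathbb E\,d^2(\Xi\circ\Delta)=\mathbb E\,\Psi(T,\sigma)$. By (4), it suffices to show that $\Xi\circ\Delta$ is $(\Pi,\sqrt{20}\,s)$-hidden.

Fix $H$ and write $H=H'+H''$, where $H'$ keeps the entries with $|H_{ij}|\le1/(4s)$. Since $|\Delta_{ij}|\le\beta$,
$$\langle\Pi\circ H'',\Xi\circ\Delta\rangle\le\beta\sum_{i,j}\pi_{ij}|H''_{ij}|\le4s^2\|H''\|_\Pi^2.\tag{8}$$
Write $\langle\Pi\circ H',\Xi\circ\Delta\rangle=X_1+X_2$, where
$$X_1=\langle T\circ H'\circ\Xi,\Delta\rangle,\qquad X_2=\langle(\Pi-T)\circ H',\Xi\circ\Delta\rangle.$$
Conditioning on $(T,\Xi)$ and then using (U4) gives
$$\mathbb Ee^{2X_1}\le\mathbb E\exp(2\sigma^2\|H'\|_T^2)\le\exp(4s^2\|H'\|_\Pi^2).$$

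For $X_2$, condition on $(T,\Delta)$. By (U1), $\Delta$ is a convex combination of the matrices $2\beta F$ with $F\in\mathcal F$. Each $\Xi\circ F$ has the law of $\Xi$. Jensen's inequality therefore gives
$$\mathbb E_\Xi\,e^{2X_2}\le\mathbb E_\Xi\exp\{4\beta\langle(\Pi-T)\circ H',\Xi\rangle\}.$$
The right side no longer involves $\Delta$. We may integrate it over $T$ first, and (U4) yields $\mathbb Ee^{2X_2}\le\exp(16s^2\|H'\|_\Pi^2)$.

By Cauchy–Schwarz, $\mathbb Ee^{X_1+X_2}\le\exp(10s^2\|H'\|_\Pi^2)$. Together with (8), this gives $\log\mathbb E\exp\langle\Pi\circ H,\Xi\circ\Delta\rangle\le10s^2\|H\|_\Pi^2$, as required. ∎

**Proof of Theorem 1(b).** Let $W$ attain $\Phi(\Pi)$ in Lemma 1, and put $\omega=\|W\|_\Pi$. If $\omega=0$, then $\Phi(\Pi)=1\ge\Phi(T)$. Otherwise let $W'$ keep the entries of $W$ that are at most $b=\omega/\sqrt n$. For $M\in\mathcal M$,
$$\langle J-T\circ W',M\rangle=\langle J-\Pi\circ W,M\rangle+\langle\Pi\circ(W-W'),M\rangle+\langle(\Pi-T)\circ W',M\rangle.$$
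The second term is at most $\omega^2/b=\sqrt n\,\omega$. The third is at most $2\max_{F\in\mathcal F}X_F$, where $X_F=\langle(\Pi-T)\circ W',F\rangle$.

By (U4), $\mathbb Ee^{X_F/b}\le e^n$ and $\mathbb E\exp(\|W'\|_T^2/b^2)\le e^{2n}$. By (U3), each of the bounds
$$\max_FX_F\le3\sqrt n\,\omega,\qquad\|W'\|_T\le\sqrt3\,\omega$$
holds in expectation and with probability at least $1-e^{-n}$. Using $W'$ in Lemma 1 gives
$$\Phi(T)\le S_\Pi(W)+(7+\sqrt3)\sqrt n\,\omega/N\le9\,\Phi(\Pi)$$
in both senses claimed. ∎

The lower bound needs two lemmas. The first is a form of Assouad's lemma. The second is a vector form of the information bound of Russo and Zou (2016). We use that the Kullback–Leibler divergence between the laws of the data under targets $A$ and $A'$, with Gaussian errors, is $\|A-A'\|_\Pi^2/(2\sigma^2)$.

**Lemma 2.** *Let $G_1,\dots,G_L$ have disjoint supports, with all signed sums in $\mathcal B$. Suppose that for each $l$, either $\|G_l\|_\Pi\le\sigma$ or the $\pi_{ij}$ sum to at most $1/2$ over the support of $G_l$. Then $R(\Pi)\ge\frac18\sum_ld^2(G_l)$. In particular, every $A\in\mathcal B$ satisfies*
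$$d^2(A)\le8R(\Pi)+\frac{\beta^2\|A\|_\Pi^2}{\sigma^2n_1}.\tag{9}$$

*Proof.* Take the target $\frac12\sum_l\xi_lG_l$ with independent uniform signs. Flipping $\xi_l$ changes the law of the data by at most $1/2$ in total variation. This follows from Pinsker's inequality in the first case, and from a union bound in the second.

For any $X$ we have $d^2(X,G_l/2)+d^2(X,-G_l/2)\ge d^2(G_l)/2$. So the average error on the support of $G_l$ is at least $d^2(G_l)/8$. Summing over $l$ proves the first claim.

For (9), apply it to the rows of $A$ whose $\Pi$-norm is at most $\sigma$. There are at most $\|A\|_\Pi^2/\sigma^2$ other rows, and each contributes at most $\beta^2/n_1$ to $d^2(A)$. ∎

**Lemma 3.** *If $\Theta$ is $(\Pi,s)$-hidden and $\Theta'=\mathbb E[\Theta\mid Z]$, then $\Theta'$ is $(\Pi,s)$-hidden and $\mathbb E\|\Theta'\|_\Pi^2\le2s^2I(\Theta;Z)$, where $I$ is mutual information.*

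*Proof.* The first claim follows from convexity of $\mathcal B$ and Jensen's inequality. Let $K_Z$ be the divergence of the conditional law of $\Theta$ from its marginal law. By (U5), $\langle\Pi\circ H,\Theta'\rangle\le K_Z+s^2\|H\|_\Pi^2/2$ for all $H$. Take $H=\Theta'/s^2$ and average over $Z$. ∎

**Proof of Theorem 2.**

*Upper bound.* Let $\Delta=(\widehat A-A_\star)/2\in\mathcal B$. The loss is convex and even, so
$$L_{\widehat w}(\Delta)\le\tfrac12L_{\widehat w}(Y-\widehat A)+\tfrac12L_{\widehat w}(Y-A_\star)\le L_{\widehat w}(\epsilon).$$
Hence $d^2(\widehat A,A_\star)\le4\{S(\widehat w)+L_{\widehat w}(\epsilon)\}$. Assumption 2, the choice (2) and Lemma 1 give
$$\mathbb E[d^2(\widehat A,A_\star)\mid T]\le5\,\Psi(T,\sigma).\tag{10}$$
Now apply Theorem 1(a).

*Lower bound.* Write $R=R(\Pi)$, $\Psi=\Psi(\Pi,\sigma)$ and $\psi=\Psi/4$. Halving a maximizer gives a $(\Pi,\sigma/2)$-hidden $\Delta$ with $\mathbb E\,d^2(\Delta)=\psi$.

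We first quantize $\Delta$ by Maurey's sampling argument. Put $k=\lceil16\beta^2/\psi\rceil\le17\beta^2/\psi$. Any $A\in\mathcal B$ is the mean of a distribution on $2\beta\mathcal F$. The average of $k$ independent draws from it has expected $d^2$-distance at most $4\beta^2/k\le\psi/4$ from $A$. So there is a function $Z_0$ of $\Delta$, with at most $2^{nk}$ values, such that $d^2(\Delta,Z_0)\le\psi/4$.

Let $\Theta_0=\mathbb E[\Delta\mid Z_0]$. Orthogonality of conditional expectation and Lemma 3 give
$$\mathbb E\,d^2(\Theta_0)\ge3\psi/4,\qquad\mathbb E\|\Theta_0\|_\Pi^2\le\tfrac12\sigma^2nk\log2\le\sigma^2n_1k.$$

Recursively, let $Z_{l+1}$ be a data set with target $\Theta_l$, a fresh mask and fresh Gaussian errors. Put $\Theta_{l+1}=\mathbb E[\Theta_l\mid Z_{l+1}]$. A Bayes risk is at most the minimax risk, so
$$\mathbb E\,d^2(\Theta_l)-\mathbb E\,d^2(\Theta_{l+1})=\mathbb E\,d^2(\Theta_l,\Theta_{l+1})\le R.$$
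Comparison with the law under target zero gives $I(\Theta_l;Z_{l+1})\le\mathbb E\|\Theta_l\|_\Pi^2/(2\sigma^2)$. By Lemma 3, every $\Theta_l$ is $(\Pi,\sigma/2)$-hidden and
$$\mathbb E\|\Theta_{l+1}\|_\Pi^2\le\tfrac14\,\mathbb E\|\Theta_l\|_\Pi^2.$$
Summing $L$ steps and applying (9) to $\Theta_L$, we obtain
$$3\psi/4\le(L+8)R+\beta^2k\,4^{-L}.$$
Take $L=\lceil\log_2(33\beta^2/\Psi)\rceil\le7+\log_2(\beta^2/\Psi)$. The last term is then at most $\psi/4$. Thus $\Psi\le8(L+8)R$, which completes (5).

In particular $0<R\le\beta^2$. Treating the cases $\Psi\le R$ and $\Psi>R$ separately gives $\Psi\le CR\log(e\beta^2/R)$. With (4), this proves (6). ∎

## C Proof of Theorem 3

We build a matrix $D$ that is of size $\rho$ on typical entries and of much smaller size $\theta$ on observed entries. With known probabilities, inverse weighting detects such a signal. With unknown probabilities, selection bias conceals it, as in Robins and Ritov (1997). The geometry is inspired by the failure of spectral synthesis in tensor algebras (Varopoulos, 1967), but no result from that theory is used.

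### C.1 Construction

By scaling, take $\beta=1$. Put
$$\sigma=\rho^{70},\qquad\eta=\rho^{32},\qquad m=\sigma^{-4},\qquad\theta=c_0\sigma^{5/2},\qquad K=\lfloor1/(4\theta^2)\rfloor,$$
where the absolute constant $c_0\in(0,1]$ is fixed in Section C.4. Choose an integer $k\ge48m/\theta^2$.

Give each row $i$ a type $x_i\in\{\pm1\}^k$ and each column $j$ a type $y_j\in\{\pm1\}^k$, with $b$ rows and $b$ columns of every type. Let $r(t)=\frac2\pi\arcsin t$. This is the correlation between the signs of two standard Gaussians with correlation $t$. Define
$$Q_{ij}=\frac12\sum_{t=\rho\pm\theta}\ \prod_{a=1}^k\{1+r(t)x_{ia}y_{ja}\},\qquad\Pi_0=\frac{m}{n_2}Q.$$
Every row of $Q$ has average one. Take $b$ to be a multiple of $K$, so large that $\Pi_0\le J/6$ and $n\ge4^k$.

Let $\mathcal H$ consist of the matrices $H_{ij}=u_iv_jh(x_i,y_j)$, where $u$, $v$ and $h$ take values in $\{\pm1\}$. Then $\mathcal F\subseteq\mathcal H$ and $|\mathcal H|\le4^n$. Define
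$$\|\Delta\|_{\mathcal H}=\max_{H\in\mathcal H}\langle Q\circ\Delta,H\rangle/N.$$

### C.2 A Deterministic Inequality

**Lemma 4.** *If $\|\Delta\|_{\max}\le2$ and $\|\Delta\|_{\mathcal H}\le\eta\theta$, then $d^2(\Delta)\le C\rho^{8/3}$.*

*Proof.* For $t\in[-1/5,1/5]^4$, let $X_1,\dots,X_4$ be jointly Gaussian standard vectors in $\mathbb R^k$. Take $\operatorname{Cov}(X_l,X_{l+1})=t_lI$, with indices modulo 4, and take the two remaining cross-covariances to be zero. Given these vectors, independently choose uniform rows $i_1,i_3$ of types $\operatorname{sgn}X_1,\operatorname{sgn}X_3$, and uniform columns $j_2,j_4$ of types $\operatorname{sgn}X_2,\operatorname{sgn}X_4$. Put
$$g(t)=\mathbb E[\Delta_{i_1j_2}\Delta_{i_3j_2}\Delta_{i_3j_4}\Delta_{i_1j_4}].$$
Let $\lambda_a$ be the singular values of $\Delta/n_1$. Then $g(0)=\sum\lambda_a^4$, and $\sum\lambda_a\le2$ by (U1). Hölder's inequality gives
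$$d^2(\Delta)=\sum\lambda_a^2\le2^{2/3}g(0)^{1/3}.$$
It remains to prove $g(0)\le C\rho^8$.

*Step 1: the derivatives of $g$ up to order eight are bounded by an absolute constant.* Since $\Delta\in4\operatorname{conv}\mathcal F$, the function $g/4^4$ is a convex combination of functions $\mathbb E\prod_lf_l(X_l)$ with $|f_l|\le1$.

The joint covariance has all eigenvalues at least $3/5$. So we can write $X_l=X_l'+Z_l/\sqrt2$, where the $Z_l$ are standard Gaussian vectors, independent of each other and of the Gaussian family $(X'_l)$. Let $\bar f_l(z)=\mathbb Ef_l(z+Z_l/\sqrt2)$. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give $\|\nabla^q\bar f_l(z)\|_F^2\le2^qq!$ for every $z$ and $q$.

By Plackett's identity, differentiating $\mathbb E\prod_l\bar f_l(X_l')$ in $t_l$ applies the operator $\sum_a\partial_{X'_{l,a}}\partial_{X'_{l+1,a}}$ to the integrand. The derivative of multi-order $\alpha$ is therefore $\mathbb E\operatorname{tr}(B_1B_2B_3B_4)$. Here $B_l$ is $\nabla^{\alpha_{l-1}+\alpha_l}\bar f_l(X'_l)$, arranged as a $k^{\alpha_{l-1}}\times k^{\alpha_l}$ matrix. The trace is at most $\prod_l\|B_l\|_F$ in absolute value, and this has a bound independent of $k$.

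*Step 2: $g$ is small on eight hyperplanes.* Suppose $t_1=\rho\pm\theta$. The law of $(i_1,j_2)$ has density at most 2 with respect to $Q/N$, and this density depends only on the types.

Expand $\Delta_{i_3j_2}$ and $\Delta_{i_1j_4}$ in rank-one sign matrices. Then $g(t)/16$ is a convex combination of terms
$$\mathbb E\big[\Delta_{i_1j_2}\,u_{i_1}v_{j_2}\cdot u'_{i_3}\Delta_{i_3j_4}v'_{j_4}\big].$$
The conditional expectation of $u'_{i_3}\Delta_{i_3j_4}v'_{j_4}$ given $(i_1,j_2)$ depends only on their types and is bounded by 2. Hence $|g(t)|\le64\|\Delta\|_{\mathcal H}\le64\eta\theta$. By symmetry, the same bound holds whenever some $t_l$ equals $\rho\pm\theta$.

*Step 3: extrapolation to zero.* Since $\theta\le\eta$, Steps 1 and 2 give $|g|+|\partial_lg|\le C\eta$ on each hyperplane $t_l=\rho$. Take forward differences of step $\delta=\eta^{1/4}$ in the other three variables. At every nonzero point of $\{0,\rho\}^4$, and for every $\alpha\in\{0,1\}^4$, this gives
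$$|\partial^\alpha g|\le C(\eta\delta^{-3}+\delta)\le C\rho^8.\tag{11}$$
A smooth function $\phi$ of one variable satisfies
$$\int_0^\rho t\,\phi''(t)\,dt=\phi(0)-\phi(\rho)+\rho\,\phi'(\rho).$$
Apply this identity to $g$ in all four variables. The left side is at most $C\rho^8$ in absolute value, by Step 1. The right side is $g(0)$ plus 80 terms, each controlled by (11). Thus $g(0)\le C\rho^8$. ∎

### C.3 Known Probabilities

Let $\Pi\in\mathcal P$ be known. Since $\Pi\ge2\Pi_0$, random thinning produces two independent masks contained in $T$, each with independent entries and mean $\Pi_0$. Add an auxiliary matrix of independent $\mathcal N(0,\sigma^2)$ entries to $Y$ for the first mask, and subtract the same matrix for the second. This yields two independent samples with error variance $2\sigma^2$.

Given a pilot $A_0\in\mathcal B$ and one sample $(T',Y')$ independent of it, use the augmented weighting of Robins et al. (1994):
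$$X=\Pi_0\circ A_0+T'\circ(Y'-A_0),\qquad A_1\in\arg\min_{A\in\mathcal B}\max_{H\in\mathcal H}\langle X-\Pi_0\circ A,H\rangle.$$
With $E=X-\Pi_0\circ A_\star$, the triangle inequality gives
$$mn_1\|A_1-A_\star\|_{\mathcal H}\le2\max_{H\in\mathcal H}\langle E,H\rangle.$$
Given $A_0$, the entries of $E$ are independent. For $|\lambda|\le1$ and $\delta=(A_\star-A_0)_{ij}\in[-2,2]$,
$$\log\mathbb Ee^{\lambda E_{ij}}\le\Pi_{0,ij}\big(e^{\lambda\delta+\lambda^2\sigma^2}-1-\lambda\delta\big)\le C\lambda^2\,\Pi_{0,ij}(\delta^2+\sigma^2).$$
Apply (U3) and optimize over $\lambda\in(0,1]$. This gives
$$\mathbb E\big[\|A_1-A_\star\|_{\mathcal H}\mid A_0\big]\le C\sqrt{\frac{\sigma^2+\|A_0-A_\star\|_Q^2/N}{m}}+\frac Cm.\tag{12}$$

Start with $A_0=0$ and the first sample. By (U1) and (12),
$$\mathbb E\|A_1-A_\star\|_Q^2/N\le4\,\mathbb E\|A_1-A_\star\|_{\mathcal H}\le C/\sqrt m=C\sigma^2.$$
Repeat with pilot $A_1$ and the second sample. The result $A_2$ satisfies $\mathbb E\|A_2-A_\star\|_{\mathcal H}\le C\sigma^3$.

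By Markov's inequality, $\|A_2-A_\star\|_{\mathcal H}$ exceeds $\eta\theta$ with probability at most $C\sqrt\sigma/(c_0\eta)=C\rho^3/c_0$. The error $d^2(A_2,A_\star)$ never exceeds 4, so Lemma 4 gives $R(\Pi)\le C\rho^{8/3}$.

### C.4 Unknown Probabilities

Put
$$D_{ij}=\langle x_i,y_j\rangle/k-r(\rho),\qquad a_{ij}=\frac{D_{ij}}{4\theta}\,1\{|D_{ij}|\le2\theta\}\in[-\tfrac12,\tfrac12].$$
Then $\|D\|_{\max}\le2$. The average entry of $D$ is $-r(\rho)$, so $d^2(D)\ge\rho^2/4$.

Split the columns into $K$ groups, each containing $b/K$ columns of every type. Let $\gamma(j)$ be the group of column $j$. Draw independent uniform signs $\xi_i$ and $\zeta_{i\gamma}$, and set
$$A_{\star,ij}=\xi_i\big(D_{ij}/4+\theta\zeta_{i\gamma(j)}\big),\qquad\pi_{ij}=4\,\Pi_{0,ij}\big(1-a_{ij}\zeta_{i\gamma(j)}\big).$$
We have $\Pi\in\mathcal P$ and $\|A_\star\|_{\max}\le\frac12+\theta\sqrt K\le1$. Under this prior the rows of the data are independent. We show that the two laws of row $i$, given $\xi_i=\pm1$, are within $1/2$ in total variation.

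Since $|r(\rho\pm\theta)-r(\rho)|\le\theta$, Chebyshev's inequality gives
$$\frac1{n_2}\sum_jQ_{ij}\,1\{|D_{ij}|>2\theta\}\le\frac1{k\theta^2}.$$
So the row has an observed entry with $|D_{ij}|>2\theta$ with probability at most $6m/(k\theta^2)\le1/8$. At this cost in total variation, we may replace the means by $\xi_i\theta(a_{ij}+\zeta_{i\gamma(j)})$.

Compare the resulting law with a reference law that has the same mask distribution and pure noise as its values. The reference does not depend on $\xi_i$. Under both laws the groups are independent.

Fix a group, write $\zeta$ for its sign, and let $q$ be its number of observations. Given $\zeta$, the probabilities in the group sum to at most $\nu=6m/K\le Cm\theta^2\le1/2$. Put $\delta=\theta/\sigma$, and condition on the mask. If $q=0$, the conditional divergence from the reference is zero. Two cases remain.

* If $q\ge2$, convexity bounds the conditional divergence by $2q\delta^2$. Also $\mathbb E[q\,1\{q\ge2\}]\le\mathbb E[q(q-1)]\le\nu^2$.
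* The case $q=1$ has probability at most $\nu$. If $j$ is the observed column, the posterior of $\zeta$ is proportional to $1-a_{ij}\zeta$ times a factor in $[1-\nu,1]$. We have the cancellation
$$\sum_{\zeta=\pm1}(1-a_{ij}\zeta)(a_{ij}+\zeta)=0.$$
Hence $V=a_{ij}+\zeta$ has posterior mean at most $C\nu$ in absolute value. Let $V'$ be an independent posterior copy. The conditional divergence is at most the chi-square divergence $\mathbb Ee^{\delta^2VV'}-1\le C(\nu^2\delta^2+\delta^4)$.

Summing over the groups, the divergence of the row is at most
$$CK(\nu^2\delta^2+\nu\delta^4)\le C\Big(\frac{m^2\theta^4}{\sigma^2}+\frac{m\theta^4}{\sigma^4}\Big)\le Cc_0^4.$$
Fix $c_0$ so that Pinsker's inequality gives total variation at most $1/8$. Each of the two original row laws is then within $1/4$ of the reference, as required.

Let $A'_{ij}=\xi_iD_{ij}/4$. The argument of Lemma 2 gives $\mathbb E\,d^2(\bar A,A')\ge d^2(D)/32$ for every estimator $\bar A$. Since $d^2(A',A_\star)=\theta^2$,
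$$\sup_{\Pi\in\mathcal P}\operatorname{Risk}(\bar A,\Pi)\ge\mathbb E\,d^2(\bar A,A_\star)\ge d^2(D)/64-\theta^2\ge c\rho^2.$$
This proves Theorem 3. ∎

## D Proofs of Theorems 4 and 5

**Proof of Theorem 4(a).** Let $\Delta=\widetilde A-A_\star$ and $W=T\circ\widetilde W$. By (U1), $\Delta\circ\Delta\in4\beta^2\mathcal M$. Hence
$$d^2(\Delta)\le4\beta^2S_T(\widetilde W)+\|\Delta\|_W^2/N.$$
First-order optimality of $\widetilde A$ and (U1) give
$$\|\Delta\|_W^2\le\langle W\circ\epsilon,\Delta\rangle\le4\beta\max_{F\in\mathcal F}\langle W\circ F,\epsilon\rangle.$$
Given $T$, (U3) bounds the maximum by $2\sigma\sqrt n\,\|\widetilde W\|_T$, in expectation and with probability at least $1-e^{-n}$. By Lemma 1, $d^2(\Delta)\le8\beta(\beta\vee\sigma)\Phi(T)$ in both senses. Theorem 1(b) gives the error bound.

Next let $\Delta$ be $(\Pi,s)$-hidden, and let $W$ attain $\Phi(\Pi)$ in Lemma 1. In the same way,
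$$d^2(\Delta)\le\beta^2S_\Pi(W)+\frac{2\beta}N\max_{F\in\mathcal F}\langle\Pi\circ W\circ F,\Delta\rangle.$$
By (U3), $\Psi(\Pi,s)\le4\beta(\beta\vee s)\Phi(\Pi)$.

For (7), take any $M$ feasible for $\Phi(\Pi)$. Use $M_{ij}\le1$ where $\pi_{ij}<t$, and Cauchy–Schwarz on the remaining entries. ∎

**Proof of Theorem 4(b).** Let $M$ attain $\Phi(\Pi)$, and put $a=\sigma\wedge\beta$. Let $M_i$ be $M$ with all rows but the $i$th set to zero, and let $z_i=1+\|M_i\|_\Pi^2$. Then $\sum_iz_i\le n_1+n\le3n_1$. Lemma 2 with $G_i=aM_i/\sqrt{z_i}$, followed by Cauchy–Schwarz, gives
$$R(\Pi)\ge\frac{a^2}{8N}\sum_i\frac{\|M_i\|_F^2}{z_i}\ge\frac{a^2}{8N}\cdot\frac{\langle J,M\rangle^2}{n_2\sum_iz_i}\ge\frac{a^2\Phi(\Pi)^2}{24}.$$

Now suppose $\pi_{ij}=p_j$. Let $x_j\in[0,1]$ be the column averages of $M$, arranged in decreasing order. Their average is $\Phi(\Pi)$, and Jensen's inequality gives $\sum_jp_jx_j^2\le n/n_1\le2$.

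Cut the columns into consecutive groups, closing a group as soon as its sum of $p_jx_j$ reaches 1. Each such sum is at most 2. Let $h_\gamma$ be the largest $x_j$ in group $\gamma$. Then $h_{\gamma+1}\le\sum_{j\in\gamma}p_jx_j^2$, so $\sum_\gamma h_\gamma\le3$.

Let $G_{i\gamma}$ have entries $a\sqrt{x_j/3}$ in row $i$ and the columns of group $\gamma$, and zeros elsewhere. Then $\|G_{i\gamma}\|_\Pi\le\sigma$. A signed sum $\sum\xi_{i\gamma}G_{i\gamma}$ factors with row vectors $(a\xi_{i\gamma}\sqrt{h_\gamma/3})_\gamma$ and column vectors $\sqrt{x_j/h_\gamma}\,e_\gamma$ for $j\in\gamma$, where $0/0=0$. Its max norm is thus at most $a\le\beta$. Lemma 2 gives $R(\Pi)\ge a^2\Phi(\Pi)/24$. ∎

**Proof of Theorem 5.**

*Upper bound.* Put $p=\pi_L$, and couple $T$ with a mask $T^0\le T$ of independent Bernoulli($p$) entries. From the definition, $\Psi(T,\sigma)\le\Psi(T^0,\sigma)$. By (10), it suffices to bound $\mathbb E\,\Psi(T^0,\sigma)$. Write $T^0(U)$ for the number of ones of $T^0$ in a set $U$ of entries, and $|T^0|$ for the total.

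Given $T^0$, let $\Delta$ attain $\Psi(T^0,\sigma)$. By (U1) and (U3),
$$\frac{\mathbb E\|\Delta\|_{T^0}^2}{pN}\le\frac{2\beta}{pN}\,\mathbb E\max_{F\in\mathcal F}\langle T^0\circ F,\Delta\rangle\le\frac{4\beta\sigma\,\mathbb E\sqrt{n|T^0|}}{pN}\le\frac{6\sigma\beta}{\sqrt m}.\tag{13}$$

We pass to the full error by sampling at every scale, in the manner of Haviv and Regev (2016). For $t\in(0,1]$ put $k_t=\lceil32t^{-2}\log(2m)\rceil$. Let $\mathcal U_t$ consist of the sets $\{(i,j):|G_{ij}|>3t/4\}$, where $G$ is an average of $k_t$ elements of $\mathcal F$. Define
$$Z_t=\max_{U\in\mathcal U_t}\{p|U|/2-T^0(U)\}.$$
By (U3) and (U4), $\mathbb EZ_t\le nk_t$.

Fix $T^0$ and any $X\in\operatorname{conv}\mathcal F$. Let $G$ be the average of $k_t$ independent draws from $\mathcal F$ with mean $X$. Hoeffding's inequality gives $\Pr(|G_{ij}-X_{ij}|\ge t/4)\le1/m\le1/2$. Average the inequality $p|U|/2\le T^0(U)+Z_t$ over $G$ to get
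$$\frac p4\,\#\{|X_{ij}|>t\}\le T^0(\{|X_{ij}|>t/2\})+\frac{|T^0|}{m}+Z_t.$$
Multiply by $2t$ and integrate over $[m^{-1/2},1]$. For all $X\in\operatorname{conv}\mathcal F$ simultaneously,
$$\frac p4\Big(\|X\|_F^2-\frac Nm\Big)\le4\|X\|_{T^0}^2+\frac{|T^0|}{m}+\int_{m^{-1/2}}^12tZ_t\,dt.$$
The integral has expectation at most $Cn\log^2m$, and $n/(pN)\le2/m$. Take $X=\Delta/(2\beta)$ and use (13). This proves the upper bound.

*Lower bound.* Take $K$ disjoint groups of $g$ columns each, with $Kg\ge n_2/2$. Let $G_{i\gamma}$ equal $a$ in row $i$ and group $\gamma$, and zero elsewhere. All signed sums have max norm at most $a\sqrt K$. Lemma 2 therefore gives $R(pJ)\ge a^2/16$, provided $a^2K\le\beta^2$ and either $gpa^2\le\sigma^2$ or $gp\le1/2$.

The choice $g=\lfloor1/(2p)\rfloor$, $K=\lfloor n_2/g\rfloor\le4m$ and $a^2=\beta^2/K$ gives $R(pJ)\ge\beta^2/(64m)$. This suffices when $\sigma\le\beta/\sqrt m$.

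Otherwise take $K=\lfloor\beta\sqrt m/\sigma\rfloor\in[1,n_2]$, $g=\lfloor n_2/K\rfloor$ and $a^2=K\sigma^2/m$. This gives $R(pJ)\ge\sigma\beta/(32\sqrt m)$. ∎

## E Useful Results

**(U1)** By Grothendieck's inequality, every matrix $A$ belongs to $2\|A\|_{\max}\operatorname{conv}\mathcal F$. Its entries are at most $\|A\|_{\max}$ in absolute value, and its nuclear norm is at most $\sqrt N\|A\|_{\max}$. See Srebro and Shraibman (2005). Tensoring factorizations gives $\|A\circ B\|_{\max}\le\|A\|_{\max}\|B\|_{\max}$. In particular, $\mathcal B$ is closed under multiplying rows or columns by numbers in $[-1,1]$.

**(U2)** (Fan, 1953.) Let $\mathcal X$ be compact, convex and Hausdorff, and let $\mathcal Y$ be convex. If a real function $G$ is continuous and concave in $x$, and convex in $y$, then $\max_x\inf_yG=\inf_y\max_xG$.

**(U3)** Suppose $\log\mathbb Ee^{\lambda X_l}\le a$ for $l=1,\dots,L$ and some $\lambda>0$. For $u\ge0$, the bound $\max_lX_l\le(a+\log L+u)/\lambda$ holds in expectation and with probability at least $1-e^{-u}$. In particular, suppose $L\le2^n$ and $\log\mathbb Ee^{\lambda X_l}\le\lambda^2v^2/2$ for all $\lambda$. Then $\max_lX_l\le2v\sqrt n$ in expectation and with probability at least $1-e^{-n}$.

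**(U4)** If $B$ is Bernoulli($p$), then $\mathbb Ee^{x(p-B)}\le e^{px^2}$ for $|x|\le1$, $\ \mathbb Ee^{xB}\le e^{2px}$ for $0\le x\le1$, and $\mathbb Ee^{-B}\le e^{-p/2}$.

**(U5)** (Donsker–Varadhan.) For probability measures $\mu,\nu$ and bounded measurable $f$, $\ \int f\,d\nu\le\mathrm{KL}(\nu\|\mu)+\log\int e^f\,d\mu$.
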